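# Finite Test Sets for Universal Duality in Conic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint matrix and a cone have "universal duality" if the associated pair of conic programs has a zero duality gap for every objective and right-hand side. Schurr, Tits and O'Leary, who introduced this property, showed that it is enough to check the data in a neighborhood of the origin. We ask how far that set of instances can be reduced.

For standard form problems with $n$ variables and $m$ equations, $1\le m<n$, we give $2(m+n)$ explicit instances that decide universal duality for all matrices and all full cones simultaneously. Our main results are lower bounds, which hold already for simplicial cones: (i) every such test set has at least $2(m+n)-6\log_2(m+n)$ elements; and (ii) it has at least $2(m+n)$ elements whenever $\binom{m+n-2}{m-1}$ is odd. Some arithmetic condition is needed in (ii), since for $m=2$ and $n$ even the minimum is $2(m+n)-1$. The proofs convert a test set into an equivariant map of spheres. As an application, we obtain the same bounds for the illumination number of a product of two smooth convex bodies.

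**Keywords.** Conic convex optimization, universal duality, test set, Hopf–Stiefel condition, illumination number.

## 1 Introduction and background

Whether a conic program and its dual have equal optimal values usually depends on the right-hand side $b$ and the objective $f$. Schurr, Tits and O'Leary [16] characterized the pairs $(A,K)$, consisting of a constraint matrix and a cone, for which the values agree for every $(b,f)$. They called this property universal duality. They also proved that a zero gap for all $(b,f)$ near the origin implies universal duality, whatever $A$ and $K$ may be [16, Theorem 3.13]. We call any set of instances with this property a *test set*. Thus a test set depends only on the dimensions of the problem, and it exhibits a gap whenever there is one to exhibit.

In this work we determine the least size of a test set up to an additive logarithmic term, and exactly for infinitely many dimensions. Suppose that $A$ is $m\times n$ with $1\le m<n$. Test sets of the product form used in [16] need $(m+1)(n+1)$ elements. Coupling $b$ with $f$ brings this down to $2(m+n)$. The harder task is to show that little more can be saved. We prove that nothing can be saved when $\binom{m+n-2}{m-1}$ is odd, and that at most $6\log_2(m+n)$ instances can be saved in any case.

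The least size turns out to equal the illumination number of a product of smooth convex bodies of dimensions $m$ and $n$, and the closest earlier results are phrased in those terms. Boltyanski and Martini [3] observed that illumination numbers are not multiplicative: a product of two discs needs seven directions rather than nine. Baladze and Boltyanski [2] found all possible values for two planar factors. Rotem, Schejter and Slomka [15], correcting a construction in [3], proved that a product of $k$ discs needs $2^{k+1}-1$ directions. A recent inequality for general products [4, Proposition 3] bounds the illumination number below by the illumination number of one factor times the fractional illumination number of the other. For smooth bodies with $m\le n$, that product is at most $2(n+1)$.

The lower bounds in [3, 4, 15] come from slicing. For two smooth bodies with $m\le n$, slicing gives $2n+m+1$, as we recall in Section 4. To our knowledge, the correct leading term was not known when both dimensions grow. For two $n$-dimensional balls, for example, slicing gives $3n+1$, and we show that the answer is $4n-O(\log n)$.

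Our main new step is an embedding, built from the sign patterns of a test set, that produces an equivariant map of spheres. The obstructions we then apply come from the theory of nonsingular bilinear maps and immersions of projective spaces. The parity obstruction is due to Hopf [10] and Stiefel [18]. The use of complex cobordism is due to Astey [1] and Davis [5]; see [7, Section 2] for an account. Since our map differs from theirs, we prove the versions that we need.

Section 2 collects notation and known facts. In Section 3 we characterize test sets and construct small ones, and in Section 4 we prove the lower bounds. Sections 5 and 6 give the consequences for adaptive testing and for illumination. Conclusions are in Section 7, and the cobordism calculation is in the appendix.

## 2 Notation and preliminaries

A cone is *full* if it is closed, convex, pointed, and has nonempty interior. It is *simplicial* if it is generated by a basis. Given $A\in\mathbb R^{m\times n}$ and a full cone $K\subset\mathbb R^n$ with dual cone $K^*$, consider

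$$u_P=\inf\{\langle f,x\rangle \mid Ax=b,\ x\in K\},\tag{1}$$

$$u_D=\sup\{\langle b,y\rangle \mid f-A^Ty\in K^*\}.\tag{2}$$

As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The gap is *zero* if $u_P=u_D$ as extended real numbers. In particular, it is nonzero when both problems are infeasible. For polyhedral $K$, linear programming duality says that this is the only way it can be nonzero. *Universal duality* holds for $(A,K)$ if the gap is zero for all $(b,f)$. The following statement combines Theorem 3.8 and Lemma 3.4(c) of [16].

**Lemma 2.1.** *Universal duality fails for $(A,K)$ if and only if there are nonzero vectors $y$ and $x$ with $A^Ty\in K^*$, $x\in K$ and $Ax=0$.*

Let $\Gamma=\{\pm1\}^2$. Write $\alpha,\beta$ for the two coordinate characters of $\Gamma$, and put $\gamma=\alpha\beta$. We regard these as one-dimensional real representations, with complexifications $\alpha_{\mathbb C},\beta_{\mathbb C},\gamma_{\mathbb C}$. For a representation $W$, we write $kW$ for the sum of $k$ copies, $S(W)$ for the unit sphere, and $e(W)$ for the Euler class of the associated vector bundle over the classifying space $B\Gamma$. Euler classes are multiplicative over direct sums. A *$\Gamma$-map* is a continuous equivariant map.

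We use the following standard facts, in which $MU$ denotes complex cobordism. For (b) see [12], and for (c) see [13].

**Lemma 2.2.**

(a) *$H^*(B\Gamma;\mathbb F_2)=\mathbb F_2[a,c]$, where $e(\alpha)=a$, $e(\gamma)=c$ and $e(\beta)=a+c$.*

(b) *Let $\mathcal F$ be the formal group law of $MU$, and let $[2](\xi)=\mathcal F(\xi,\xi)$. Then*
$$MU^*(B\Gamma)=MU^*[[e_1,e_2]]\big/\big([2](e_1),[2](e_2)\big),$$
*where $e(\alpha_{\mathbb C})=e_1$, $e(\gamma_{\mathbb C})=e_2$ and $e(\beta_{\mathbb C})=\mathcal F(e_1,e_2)$. This ring vanishes in odd degrees.*

(c) *Every commutative one-dimensional formal group law over a commutative ring $R$ is the image of $\mathcal F$ under a ring homomorphism $MU^*\to R$.*

## 3 Test sets for universal duality

### 3.1 A characterization

**Definition 3.1.** A set $T\subseteq\mathbb R^m\times\mathbb R^n$ is a *test set* if, for every $A\in\mathbb R^{m\times n}$ and every full cone $K\subset\mathbb R^n$, a zero gap at all $(b,f)\in T$ implies universal duality for $(A,K)$.

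**Definition 3.2.** A set $T\subseteq\mathbb R^m\times\mathbb R^n$ is *crossing* if for all nonzero $y\in\mathbb R^m$ and $x\in\mathbb R^n$ there is $(b,f)\in T$ with
$$\langle b,y\rangle<0\quad\text{and}\quad\langle f,x\rangle<0.\tag{3}$$
For $m,n\ge1$, the least size of a crossing set is denoted by $\tau(m,n)$.

Reversing both inequalities in (3) gives the same notion. Clearly $\tau(m,n)=\tau(n,m)$.

**Theorem 3.3.** *Let $1\le m<n$. Then $T$ is a test set if and only if it is crossing. The same is true if only simplicial cones are allowed in Definition 3.1.*

*Proof.* ($\Leftarrow$) Suppose that universal duality fails. Take $y,x$ from Lemma 2.1, and take $(b,f)\in T$ satisfying (3). A feasible point $x'$ of (1) would give $\langle b,y\rangle=\langle x',A^Ty\rangle\ge0$. A feasible point $y'$ of (2) would give $\langle f,x\rangle=\langle f-A^Ty',x\rangle\ge0$. So both problems are infeasible, and the gap at $(b,f)$ is nonzero.

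($\Rightarrow$) Suppose that $y,x$ are nonzero and that no element of $T$ satisfies (3). Let $a_1,\dots,a_{m-1}$ be a basis of $y^\perp$, and put
$$a_m=-(a_1+\dots+a_{m-1}),\qquad a_{m+1}=\dots=a_n=y.$$
Choose a basis $k_1,\dots,k_n$ of $\mathbb R^n$ with $k_1+\dots+k_m=x$. Let $K$ be the cone that it generates, and define $A$ by $Ak_i=a_i$.

Then $A(K)=\{b\mid\langle b,y\rangle\ge0\}$, and the nullspace of $A$ meets $K$ exactly in the ray through $x$. Hence (1) is feasible if and only if $\langle b,y\rangle\ge0$. By Farkas' lemma, (2) is feasible if and only if $\langle f,x\rangle\ge0$. Since $K$ is polyhedral, the gap is nonzero exactly when (3) holds. It is therefore zero throughout $T$, but nonzero at $(-y,-x)$. ■

In particular, for $1\le m<n$, a product $B\times F$ is a test set if and only if $B$ and $F$ positively span their spaces. This recovers [16, Theorem 3.13] in these dimensions, and shows that the smallest product test sets have $(m+1)(n+1)$ elements.

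### 3.2 Small test sets

The next construction uses the alternating moment curve, a device of Gale [8].

**Theorem 3.4.** *Let $m,n\ge1$. For $j=1,\dots,m+n$, put*
$$b_j=(1,j,\dots,j^{m-1}),\qquad f_j=(-1)^j(1,j,\dots,j^{n-1}).$$
*The pairs $\pm(b_j,f_j)$ form a crossing set. Hence $\tau(m,n)\le2(m+n)$.*

*Proof.* For nonzero $y,x$ we have $\langle b_j,y\rangle\langle f_j,x\rangle=(-1)^jg(j)$, where $g$ is a nonzero polynomial of degree at most $m+n-2$. Its finite difference of order $m+n-1$ vanishes, so
$$\sum_{j=1}^{m+n}\binom{m+n-1}{j-1}(-1)^jg(j)=0.$$
The terms are not all zero, so one of them is positive. For that $j$, one of $\pm(b_j,f_j)$ satisfies (3). ■

Sometimes one instance can be saved. For $n=2$, the following set is, up to symmetry, the one used for two discs in [15].

**Theorem 3.5.** *If $n$ is even, then $\tau(2,n)\le2n+3$.*

*Proof.* Let $N=2n+3$ and $\theta=2\pi/N$. Let $k$ range over the $n/2$ integers $n/2+2,\dots,n+1$, all of which lie strictly between $N/4$ and $N/2$. For $j\in\mathbb Z/N\mathbb Z$, put
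$$b_j=(\cos j\theta,\sin j\theta),\qquad f_j=(\cos kj\theta,\sin kj\theta)_k\in\mathbb R^n.$$
Since $\cos k\theta<0$, all coefficients of
$$\sum_{i=0}^nq_i\xi^i=\prod_k(\xi^2-2\xi\cos k\theta+1)$$
are positive. For $x\neq0$, the sequence $v_j=\langle f_j,x\rangle$ is not identically zero, and it satisfies $\sum_iq_iv_{j+i}=0$ for all $j$.

For $y\ne0$ we have $\langle b_j,y\rangle<0$ on at least $n+1$ cyclically consecutive indices. If $v_j\ge0$ on these indices, the recurrence would force $v$ to vanish there, and then everywhere. So (3) holds for some $j$. ■

## 4 Lower bounds on the size of a test set

The slicing argument runs as follows. Given a crossing set, choose $y\ne0$ orthogonal to the first components of $m-1$ of its pairs. The vectors $f$ of the pairs with $\langle b,y\rangle<0$ must positively span $\mathbb R^n$, and so must those with $\langle b,y\rangle>0$. Hence $\tau(m,n)\ge(m-1)+2(n+1)$.

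This uses just one direction $y$. We improve on it by following the positive dependencies among the vectors $f$ as $y$ moves over the whole sphere.

### 4.1 From a crossing set to an equivariant map

Order sign vectors in $\{-,0,+\}^N$ by writing $\sigma\le\sigma'$ if $\sigma_i\in\{0,\sigma_i'\}$ for all $i$. Let $\Sigma$ be a set of nonzero sign vectors, and for each $\sigma\in\Sigma$ let $a_\sigma\in\mathbb R^N$ have sign vector $\sigma$. A *chain representation* of a vector $a$ is an expression
$$a=\sum_{j=1}^r\lambda_ja_{\sigma_j},\qquad \sigma_1<\dots<\sigma_r,\quad\lambda_j>0.$$
The first lemma is a form of barycentric subdivision.

**Lemma 4.1.**

(a) *A nonzero vector has at most one chain representation.*

(b) *Suppose that $\Sigma$ consists of the sign vectors of the nonzero elements of a subspace $U$, and that every $a_\sigma$ lies in $U$. Then every nonzero $a\in U$ has a chain representation.*

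*Proof.* There is no cancellation along a chain, so $\sigma_r=\operatorname{sign}a$. The remainder $a-\lambda_ra_{\sigma_r}$ is zero or has sign vector $\sigma_{r-1}<\sigma_r$. This forces
$$\lambda_r=\min\{a_i/(a_{\sigma_r})_i\mid a_i\ne0\}.$$
Statement (a) follows by induction on the size of the support. For (b), define $\sigma_r$ and $\lambda_r$ by these formulas. The remainder lies in $U$ and has a strictly smaller sign vector, so induction applies again. ■

**Lemma 4.2.** *Suppose that $\mathbb R^m\times\mathbb R^n$ contains a crossing set of size $N$. Put $D=N-n-1$, and let $B^n$ be the closed unit ball of $\mathbb R^n$. Then there is a continuous injective map*
$$G:(\mathbb R^m\setminus\{0\})\times B^n\to\mathbb R^D\quad\text{with}\quad G(-u,z)=-G(u,z).$$
*Consequently, there is a $\Gamma$-map*
$$\Phi:S(m\alpha)\times S(m\beta\oplus n\gamma)\to S(D\beta).\tag{4}$$

*Proof.* Let the crossing set be $\{(b_i,f_i)\}_{i=1}^N$. Let $F$ be the $n\times N$ matrix with columns $f_i$, and put
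$$U=\{(\langle b_i,y\rangle)_{i=1}^N\mid y\in\mathbb R^m\},\qquad H=\{w\in\mathbb R^N\mid Fw=0,\ \mathbf 1^Tw=0\}.$$
The crossing property gives $\dim U=m$. Let $\Sigma$ be the set of sign vectors of nonzero elements of $U$.

Fix $\sigma\in\Sigma$, and let $P=\{i\mid\sigma_i=+\}$. For every $x\ne0$, some $i\in P$ has $\langle f_i,x\rangle>0$. So the origin is interior to the convex hull of $\{f_i\mid i\in P\}$. It is therefore a convex combination of these vectors with all weights positive. Moreover, the vectors $(f_i,1)$, $i\in P$, span $\mathbb R^{n+1}$. In particular, $\dim H=D$.

Since $\Sigma$ is finite, it follows that there are $\varepsilon>0$ and affine maps $p_\sigma:B^n\to\mathbb R^N$ such that $p_\sigma(z)$ is positive where $\sigma_i=+$, is zero elsewhere, and satisfies
$$\mathbf 1^Tp_\sigma(z)=1,\qquad Fp_\sigma(z)=\varepsilon z.\tag{5}$$
Put $w_\sigma(z)=p_\sigma(z)-p_{-\sigma}(z)$. Then
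$$w_\sigma(z)\in H,\qquad\operatorname{sign}w_\sigma(z)=\sigma,\qquad w_{-\sigma}(z)=-w_\sigma(z).$$

Choose vectors $u_\sigma\in U$ with sign vector $\sigma$ and with $u_{-\sigma}=-u_\sigma$. By Lemma 4.1, each nonzero $u\in U$ has a unique chain representation $u=\sum_j\lambda_ju_{\sigma_j}$. Define
$$G(u,z)=\sum_j\lambda_jw_{\sigma_j}(z)\in H.\tag{6}$$
This map is odd in $u$. The vectors $u_{\sigma_j}$ along a chain are linearly independent, because their supports strictly increase. On the closed cone that they generate, with the origin removed, (6) holds with coefficients $\lambda_j\ge0$ that are linear in $u$. Finitely many such cones cover $U$, so $G$ is continuous.

To prove injectivity, let $w=G(u,z)$. There is no cancellation in (6), so the positive part of $w$ is $w^+=\sum_j\lambda_jp_{\sigma_j}(z)$. By (5),
$$\varepsilon z=\frac{Fw^+}{\mathbf 1^Tw^+}.$$
Thus $w$ determines $z$. Lemma 4.1(a), applied to the family $w_\sigma(z)$, now shows that $w$ determines the chain and its coefficients, and hence $u$. Identifying $U$ with $\mathbb R^m$ and $H$ with $\mathbb R^D$ gives the first assertion.

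For the second we take differences, as is customary for embeddings and immersions [9]. For unit vectors $u\in\mathbb R^m$ and $(h,z)\in\mathbb R^m\times\mathbb R^n$, let
$$\Psi(u,h,z)=G(u+h/2,z)-G(u-h/2,-z).$$
This is defined because $u\pm h/2\neq0$, and it is nonzero because $G$ is injective. We have
$$\Psi(u,-h,-z)=-\Psi(u,h,z),\qquad\Psi(-u,h,-z)=\Psi(u,h,z),$$
the second identity by the oddness of $G$. These identities say that $\Phi=\Psi/\|\Psi\|$ is equivariant for the two generators of $\Gamma$. ■

### 4.2 The Hopf–Stiefel bound and exact values

We first record a standard consequence of the Gysin sequence.

**Lemma 4.3.** *Suppose that $W_1,W_2,W_3$ are nonzero representations and that there is a $\Gamma$-map $S(W_1)\times S(W_2)\to S(W_3)$. Then $e(W_3)$ lies in the ideal generated by $e(W_1)$ and $e(W_2)$ in each of the following settings:*

(a) *in $H^*(B\Gamma;\mathbb F_2)$, if $e(W_1)\ne0$;*

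(b) *in $MU^*(B\Gamma)$, if the three representations are complex.*

*Proof.* Let $E_1\to B\Gamma$ be the sphere bundle of $W_1$, and let $E_2\to E_1$ be the sphere bundle of the pullback of $W_2$. The $\Gamma$-map gives a nowhere zero section of the pullback of $W_3$ to $E_2$. So $e(W_3)$ vanishes on $E_2$. By the Gysin sequence of $E_2\to E_1$, we have $e(W_3)=\vartheta\,e(W_2)$ on $E_1$ for some class $\vartheta$.

Now use the Gysin sequence of $E_1\to B\Gamma$. The pushforward of $\vartheta$ is zero. In case (a), this is because it annihilates the nonzero element $e(W_1)$ of a polynomial ring. In case (b), it is because it has odd degree. So $\vartheta$ is the pullback of a class $\tilde\vartheta$ on $B\Gamma$. Then $e(W_3)-\tilde\vartheta\,e(W_2)$ vanishes on $E_1$, and hence is a multiple of $e(W_1)$. ■

The *Hopf–Stiefel number* $m\circ n$ is the least $k$ such that $(a+c)^k$ lies in the ideal $(a^m,c^n)$ of $\mathbb F_2[a,c]$. Setting $a=0$ or $c=0$ shows that $m\circ n\ge\max(m,n)$.

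**Theorem 4.4.** *For all $m,n\ge1$,*
$$\tau(m,n)\ge m+n+1+(m\circ n).$$

*Proof.* Let $D=\tau(m,n)-n-1$. By Lemmas 4.2 and 4.3(a),
$$(a+c)^D=p\,a^m+q\,(a+c)^mc^n$$
for some $p,q\in\mathbb F_2[a,c]$. Setting $a=0$ gives $D\ge m+n$. The polynomial $a^m$ divides $(a+c)^m\big((a+c)^{D-m}-qc^n\big)$ and is coprime to the first factor. Hence $(a+c)^{D-m}\in(a^m,c^n)$, so $D-m\ge m\circ n$. ■

**Corollary 4.5.**

(a) *If $\binom{m+n-2}{m-1}$ is odd, then $\tau(m,n)=2(m+n)$.*

(b) *$\tau(2,n)$ equals $2n+4$ for odd $n$, and $2n+3$ for even $n$.*

*Proof.* Modulo $(a^m,c^n)$ we have $(a+c)^{m+n-2}=\binom{m+n-2}{m-1}a^{m-1}c^{n-1}$. If the coefficient is odd, then $m\circ n\ge m+n-1$, and (a) follows from Theorems 3.4 and 4.4. The odd case of (b) is contained in (a). The even case follows from Theorems 3.5 and 4.4, since $2\circ n\ge n$. ■

By Lucas' theorem, the condition in (a) says that the binary expansions of $m-1$ and $n-1$ never have a one in the same position. It holds for every pair $(m,n)$ such that $m+n-1$ is a power of two. For each fixed $m$, it holds on an infinite arithmetic progression of values of $n$.

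### 4.3 A bound for all dimensions

When $m=n$ is a power of two, we have $m\circ n=n$, and Theorem 4.4 reduces to the slicing bound. To cover such dimensions we use the following lemma, which is proved in the appendix.

**Lemma 4.6.** *Let $\mu,\nu,d,s$ be integers with $0\le s<\min(\mu,\nu)$, $\mu+\nu\le2^{s+1}$ and $d\ge\mu$. If there is a $\Gamma$-map*
$$S(\mu\alpha_{\mathbb C})\times S(\mu\beta_{\mathbb C}\oplus\nu\gamma_{\mathbb C})\to S(d\beta_{\mathbb C}),$$
*then $d\ge2\mu+\nu-3s-1$.*

**Theorem 4.7.** *For all $m,n\ge1$,*
$$2(m+n)-6\log_2(m+n)\ \le\ \tau(m,n)\ \le\ 2(m+n).$$

*Proof.* The upper bound is Theorem 3.4. For the lower bound, let $D=\tau(m,n)-n-1$, and put
$$\mu=\lfloor m/2\rfloor,\quad\nu=\lfloor n/2\rfloor,\quad d=\lceil D/2\rceil,\quad s=\lfloor\log_2(m+n)\rfloor-1\ge0.$$

First suppose that $\min(\mu,\nu)\le s$. Then $\min(m,n)\le2s+1$, and Theorem 4.4 gives
$$\tau(m,n)\ge2(m+n)+1-\min(m,n)\ge2(m+n)-2s.$$

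Now suppose that $\min(\mu,\nu)>s$. We have $\mu+\nu\le(m+n)/2<2^{s+1}$. Also $d\ge\mu$, since $D\ge m+n$. Restrict (4) to $S(2\mu\alpha)\times S(2\mu\beta\oplus2\nu\gamma)$, and include its target in $S(2d\beta)$. This gives a map as in Lemma 4.6. Therefore
$$D\ge2d-1\ge4\mu+2\nu-6s-3\ge2m+n-6(s+1).$$
Since $\tau(m,n)=D+n+1$ and $s+1\le\log_2(m+n)$, the bound follows. ■

**Remark 4.8.** An argument that uses only the existence of the map (4) must lose a term of logarithmic order. If $n=2^m$, the Hurwitz–Radon theorem [11, 14] gives a bilinear map $\rho:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ with $\|\rho(u,z)\|=\|u\|\|z\|$. Then $(u,h,z)\mapsto(h,\rho(u,z))$ is a map (4) with $D=m+n$. This corresponds to $N=2(m+n)-(m-1)$.

## 5 Verifying universal duality by gap queries

Consider a procedure that knows $m$ and $n$ but has no direct access to $A$ or to the full cone $K$. In a *gap query*, it chooses $(b,f)$ and learns only whether the gap is zero. Later queries may depend on earlier answers.

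**Theorem 5.1.** *Let $1\le m<n$.*

(a) *The least worst-case number of gap queries with which a deterministic procedure can decide universal duality is $\tau(m,n)$. This remains true if $K$ is promised to be simplicial.*

(b) *For each fixed $(A,K)$, the four queries $(\pm b,\pm f)$ decide universal duality correctly for Lebesgue almost every $(b,f)$.*

*Proof.* (a) Querying a smallest test set suffices. Conversely, run a correct procedure on a pair with universal duality, such as $K=\mathbb R^n_+$ and a matrix whose first row is all ones. Every answer is "zero". Let $T$ be the set of queries made. Any pair with a zero gap throughout $T$ produces the same run, and so must have universal duality. By Theorem 3.3, $|T|\ge\tau(m,n)$.

(b) If universal duality holds, all four gaps are zero. Otherwise take $y,x$ from Lemma 2.1. For almost every $(b,f)$, both $\langle b,y\rangle$ and $\langle f,x\rangle$ are nonzero. One of the four queries then satisfies (3), and has a nonzero gap. ■

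**Remark 5.2.** Simplicial cones have the form $\{x\mid Cx\ge0\}$ with $C$ invertible. So the lower bounds apply to linear programs with constraints $Ax=b$, $Cx\ge0$, in which both constraint matrices are unknown. They do not apply when $K$ is known in advance. In that case $m+1$ instances suffice: let $b$ run over a minimal positive spanning set of size $m+1$, and fix $f$ with $-f$ in the interior of $K^*$. Nor do they conflict with the single conic program of [16, Theorem 5.3], which is built from the constraint data.

## 6 An application to illumination

A vector $v$ *illuminates* a boundary point $p$ of a convex body $C$ if $p+tv$ is interior to $C$ for some $t>0$. The *illumination number* $\operatorname{ill}(C)$ is the least number of vectors that together illuminate the whole boundary. A body is *smooth* if it has a unique supporting hyperplane at each boundary point.

**Theorem 6.1.** *Let $C_1\subset\mathbb R^m$ and $C_2\subset\mathbb R^n$ be convex bodies, where $m,n\ge1$. Then $\operatorname{ill}(C_1\times C_2)\ge\tau(m,n)$, with equality if both bodies are smooth.*

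*Proof.* Given nonzero $y,x$, let $p$ maximize $\langle y,\cdot\rangle$ on $C_1$, and let $q$ maximize $\langle x,\cdot\rangle$ on $C_2$. Any vector $(b,f)$ that illuminates $(p,q)$ satisfies (3). So every illuminating set is crossing.

Now let both bodies be smooth, and let $(p,q)$ be a boundary point of the product. Let $y$ be the outer normal at $p$ if $p$ is a boundary point of $C_1$, and any nonzero vector otherwise. Choose $x$ from $q$ in the same way. If $(b,f)$ satisfies (3), then by smoothness $p+tb$ and $q+tf$ are interior points for all small $t>0$. So every crossing set illuminates the product. ■

**Corollary 6.2.** *For smooth convex bodies of dimensions $m$ and $n$,*
$$2(m+n)-6\log_2(m+n)\le\operatorname{ill}(C_1\times C_2)\le2(m+n).$$
*The upper bound is attained whenever $\binom{m+n-2}{m-1}$ is odd. For $m=2$ and $n$ even, the value is $2n+3$.*

## 7 Conclusions

For standard form problems with $1\le m<n$, the neighborhood of the origin in [16, Theorem 3.13] can be replaced by $2(m+n)$ integer instances that serve all matrices and all full cones. We showed that this number is optimal for infinitely many dimensions, and within $6\log_2(m+n)$ of optimal for all of them. The same statements hold for the illumination number of a product of two smooth convex bodies.

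We have not determined $\tau(m,n)$ exactly in all cases. For example, our bounds give $11\le\tau(3,3)\le12$ and $12\le\tau(3,4)\le14$. It remains open whether $2(m+n)-\tau(m,n)$ is bounded. By Remark 4.8, a proof of boundedness would need more information about a test set than the existence of the map (4).

## A Appendix: Proof of Lemma 4.6

We map $MU^*(B\Gamma)$ to a ring in which ideal membership is easy to test. Let $\mathbb Z_2$ denote the $2$-adic integers, and put
$$R=\mathbb Z_2[[X,Z]]\big/\big(2-XZ(X+Z)\big),\qquad Y=X+Z.$$
The defining element lies in the maximal ideal $(2,X,Z)$ but not in its square. So $R$ is a complete regular local ring of dimension two, and in particular a domain. The construction in the next lemma is an instance of Drinfeld's level structures on formal groups [6], which we carry out directly.

**Lemma A.1.** *There is a ring homomorphism $MU^*(B\Gamma)\to R$ that sends $e(\alpha_{\mathbb C})$, $e(\beta_{\mathbb C})$, $e(\gamma_{\mathbb C})$ to unit multiples of $X$, $Y$, $Z$, respectively.*

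*Proof.* Let $\Lambda=\mathbb Z_2[[t]]$, with maximal ideal $\mathfrak m_0=(2,t)$. Let $\mathcal G$ be the formal group law of the Weierstrass cubic $y^2+txy+y=x^3$. By the formulas in [17, Chapter IV],
$$\mathcal G(\xi,\xi)=2\xi-t\xi^2-7\xi^4+\cdots.$$
By Weierstrass preparation, $\mathcal G(\xi,\xi)$ is a unit of $\Lambda[[\xi]]$ times $\xi g(\xi)$, where
$$g(\xi)=\xi^3+g_2\xi^2+g_1\xi+g_0,\qquad g_i\in\mathfrak m_0.$$
Comparing the first two coefficients shows that $g_0$ is a unit multiple of $2$, and that $(g_0,g_1)=\mathfrak m_0$.

Form the splitting algebra of $g$, namely
$$R'=\Lambda[r_1,r_2,r_3]\big/\big(r_1+r_2+r_3+g_2,\ \ r_1r_2+r_1r_3+r_2r_3-g_1,\ \ r_1r_2r_3+g_0\big).$$
It is free of rank six over $\Lambda$, and each $r_i$ is nilpotent modulo $\mathfrak m_0$. So $R'$ is a complete local ring of dimension two, with residue field $\mathbb F_2$ and maximal ideal $\mathfrak m=(\mathfrak m_0,r_1,r_2,r_3)$. The last two relations give $\mathfrak m_0\subseteq\mathfrak m^2$. The first then gives $r_1+r_2+r_3\in\mathfrak m^2$. By Nakayama's lemma, $\mathfrak m=(r_1,r_2)$. Hence $R'$ is regular, and therefore a domain, and $r_1,r_2$ form a basis of $\mathfrak m/\mathfrak m^2$.

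It follows that the solutions of $\mathcal G(\xi,\xi)=0$ in $\mathfrak m$ are exactly $0,r_1,r_2,r_3$. The element $\mathcal G(r_1,r_2)$ is such a solution, and it is congruent to $r_1+r_2$ modulo $\mathfrak m^2$. So it equals $r_3$. By Lemma 2.2(b),(c) and the completeness of $R'$, there is a homomorphism $MU^*(B\Gamma)\to R'$ with
$$e(\alpha_{\mathbb C})\mapsto r_1,\qquad e(\gamma_{\mathbb C})\mapsto r_2,\qquad e(\beta_{\mathbb C})\mapsto r_3.$$

It remains to identify $R'$ with $R$. Since $r_1+r_2+r_3\in(r_1,r_2)^2$, we can write $r_3=c_1r_1+c_2r_2$ with units $c_1,c_2$. The third relation gives $2=c\,(c_1r_1)(c_2r_2)r_3$ for some unit $c$. As $c\equiv1$ modulo $\mathfrak m$, Hensel's lemma provides a unit $\kappa$ with $\kappa^3=c$. The assignments
$$X\mapsto\kappa c_1r_1,\qquad Z\mapsto\kappa c_2r_2$$
therefore define a homomorphism $R\to R'$, and it sends $Y$ to $\kappa r_3$. It is onto, since both rings are complete with residue field $\mathbb F_2$ and the images of $X,Z$ generate $\mathfrak m$. Its kernel is zero, since $R$ is a domain of the same dimension as $R'$. ■

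The next lemma is a version of the binomial divisibility obstructions of Astey [1] and Davis [5].

**Lemma A.2.** *Let $k,l,s\ge0$ be integers with $s\le k+l$, and suppose that $2^{s+1}$ does not divide $\binom{k+l}{k}$. Then $Y^{k+l-s}$ is not in the ideal $(X^{k+s+1},Z^{l+s+1})$ of $R$.*

*Proof.* Let $Q=\mathbb Z_2[X,Z]/(X^{k+s+1},Z^{l+s+1})$, which is a free $\mathbb Z_2$-module with a basis of monomials. If the assertion fails, then $Y^{k+l-s}=(2-XZY)h$ for some $h\in Q$. Since $XZY$ is nilpotent, we can solve for $h$ in $Q[1/2]$:
$$h=\sum_{j\ge0}2^{-j-1}(XZ)^j\,Y^{k+l-s+j}.$$
The $j$th term is homogeneous of degree $k+l-s+3j$. So only $j=s$ contributes to the coefficient of $X^{k+s}Z^{l+s}$. That coefficient is $2^{-s-1}\binom{k+l}{k}$, which is not in $\mathbb Z_2$. This contradicts $h\in Q$. ■

*Proof of Lemma 4.6.* By Lemmas 4.3(b) and A.1, there are $p,q\in R$ with
$$Y^d=pX^\mu+qY^\mu Z^\nu.$$
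Thus $X^\mu$ divides $Y^\mu(Y^{d-\mu}-qZ^\nu)$. Since $R/(X)=\mathbb F_2[[Z]]$, the element $X$ is a prime of the domain $R$, and it does not divide $Y$. Hence
$$Y^{d-\mu}\in(X^\mu,Z^\nu).\tag{A-1}$$

Put $k=\mu-s-1\ge0$ and $l=\nu-s-1\ge0$. As $k+l<2^{s+1}$, adding $k$ and $l$ in base two produces at most $s$ carries. By Kummer's theorem, $2^{s+1}$ does not divide $\binom{k+l}{k}$.

If $k+l\ge s$, then Lemma A.2 and (A-1) give $d-\mu\ge k+l-s+1$. If $k+l<s$, the same inequality holds because $d\ge\mu$. In both cases $d\ge2\mu+\nu-3s-1$. ■

## References

[1] L. Astey. Geometric dimension of bundles over real projective spaces. *Quart. J. Math. Oxford Ser. (2)*, 31:139–155, 1980.

[2] E. D. Baladze and V. G. Boltyanski. Illumination of direct sums of two convex figures. *Beiträge Algebra Geom.*, 47(2):345–350, 2006.

[3] V. Boltyanski and H. Martini. Illumination of direct vector sums of convex bodies. *Studia Sci. Math. Hungar.*, 44:367–376, 2007.

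[4] *Counterexamples to the complex illumination conjectures.* Preprint, arXiv:2612.09159, 2026.

[5] D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math. (2)*, 120:517–528, 1984.

[6] V. G. Drinfeld. Elliptic modules. *Math. USSR-Sb.*, 23:561–592, 1974.

[7] D. Dugger and D. C. Isaksen. Étale homotopy and sums-of-squares formulas. arXiv:math/0609301, 2006.

[8] D. Gale. Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*, pages 255–263. Princeton University Press, 1956.

[9] A. Haefliger and M. W. Hirsch. Immersions in the stable range. *Ann. of Math. (2)*, 75:231–241, 1962.

[10] H. Hopf. Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.*, 13:219–239, 1941.

[11] A. Hurwitz. Über die Komposition der quadratischen Formen. *Math. Ann.*, 88:1–25, 1923.

[12] P. S. Landweber. Coherence, flatness and cobordism of classifying spaces. In *Proceedings of the Advanced Study Institute on Algebraic Topology*, pages 256–269. Aarhus, 1970.

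[13] D. Quillen. On the formal group laws of unoriented and complex cobordism theory. *Bull. Amer. Math. Soc.*, 75:1293–1298, 1969.

[14] J. Radon. Lineare Scharen orthogonaler Matrizen. *Abh. Math. Sem. Univ. Hamburg*, 1:1–14, 1922.

[15] L. Rotem, A. Schejter, and B. A. Slomka. The complex illumination problem. arXiv:2410.12021, 2024.

[16] S. P. Schurr, A. L. Tits, and D. P. O'Leary. Universal duality in conic convex optimization. *Math. Program.*, 109:69–88, 2007. Statement numbers refer to the revision of April 18, 2005.

[17] J. H. Silverman. *The Arithmetic of Elliptic Curves.* Springer, second edition, 2009.

[18] E. Stiefel. Über Richtungsfelder in den projektiven Räumen und einen Satz aus der reellen Algebra. *Comment. Math. Helv.*, 13:201–218, 1941.
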